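# What the Order of the Arms Is Worth in Fixed Budget Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget best arm identification with $K$ arms whose means are unimodal, with neighbouring means at least $\Delta$ apart. Ghosh et al. (2024) credit this structure with a gain of $K\log K$ in the error exponent. We measure the gain against the same means in shuffled order and find that, in the minimax sense over this class, it is at most $2$. The order mainly changes the number of pulls spent before the error starts to decay. For error probabilities below $K^{-3}/2$, this start-up cost is $K+O(1)$ without the order and $\log_\varphi K+O(1)\approx1.44\log_2K$ with it, where $\varphi$ is the golden ratio.

We also construct a random unimodal instance whose posterior under comparisons is always triangular. It shows that with $1.27\log_2K$ pulls, the worst-case success probability of every randomized policy tends to zero. The start-up lower bounds for ordered arms use Gaussian rewards with means of unrestricted range. Finally, for Gaussian rewards and a known set of means, the largest gain in exponent over all sets of means is $\Theta(K/\log^2K)$.

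## 1 Introduction

In fixed budget best arm identification (BAI), a learner has $T$ pulls with which to find the largest of $K$ unknown means. In applications such as beam alignment and pricing, the arms lie on a line and their means first rise and then fall. Ghosh et al. (2024) proposed the algorithm FB-BAUB for this setting. For $\beta$-sub-Gaussian rewards, neighbouring gaps at least $\Delta$ and $T>K$, they state an error bound of order $\log K\cdot\exp\{-T\Delta^2/(24\beta^2)\}$. They compare it with the unstructured exponent $\Delta^2/(K\log K)$ and conclude that unimodality gains a factor $K\log K$.

Their hypothesis does two things. It tells the learner how the arms are *ordered*. It also forces the means to be *spread out*, since an arm at distance $i$ from the peak is worse by at least $i\Delta$, and this helps a learner who ignores the order. To separate the two effects, we compare each unimodal instance with the same instance after its arms have been shuffled.

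Our contributions are the following.

- **The order is worth at most a factor 2 in the minimax exponent.** A parameter-free policy that ignores the order has error at most $C\exp\{-(T-K)\Delta^2/(16\beta^2)\}$ on this class, for an absolute constant $C$. No policy has an exponent above $\Delta^2/(8\beta^2)$, with or without the order (Theorems 1 and 3).
- **The order reduces the start-up cost from $K$ to $\log_\varphi K$.** For error probabilities below $K^{-3}/2$, both values are tight up to an additive constant, also for randomized policies (Corollary 1).
- **Tolerating a large error saves less than 12% of this cost.** As $K\to\infty$, any fixed positive success probability requires more than $1.27\log_2K$ pulls, however small the noise (Theorem 2). This bound and the $\log_\varphi K$ bound use the fact that the class does not limit the range of the means.
- **No set of means gives a gain of $K\log K$.** For Gaussian rewards and a learner who knows the set of means, the largest ratio between the ordered and shuffled exponents is $\Theta(K/\log^2K)$ (Theorem 4).

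All proofs are in Appendix A.

## 2 Related Work

**Unstructured bandits:** Audibert et al. (2010) introduced Successive Rejects, and Karnin et al. (2013) introduced Sequential Halving. Carpentier & Locatelli (2016) showed that their logarithmic loss cannot be avoided in general. Audibert et al. also obtain an exponent of order $1/H_1$ when the sum $H_1$ of inverse squared gaps is known. On the present class, this already gives a $K$-free exponent for known $\Delta$. Our order-blind policy is Successive Rejects with a new schedule. General schedules were studied by Shahrampour et al. (2017). Sharpening the analysis by comparing the best arm with several survivors at once follows Wang et al. (2023).

**Unimodal bandits:** Yu & Mannor (2011) adapted golden section search to noisy rewards in their LSE algorithm, on which FB-BAUB is based. Poiani et al. (2025) treat fixed confidence. They show that a flat instance with one spike forces a cost linear in $K$. Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget ones, and their guarantee for unimodal bandits also contains a term linear in $K$.

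**Noiseless search:** Kiefer (1953) proved that Fibonacci search is minimax among *nonrandomized* procedures; see also Oliver & Wilde (1964) and Witzgall (1972). His argument builds the function in response to the queries, so it does not apply to a randomized policy facing a fixed instance. This matters for bandits, where the rewards themselves supply randomness. Fine (1966) studied a uniformly distributed peak, and Pronzato et al. (2000) obtain faster rates for locally symmetric functions. For randomized search, we know of no published lower bound beyond the counting bound of about $\log_2K$ comparisons.

Our work is closest to Ghosh et al. (2024) and Kiefer (1953). Our two elimination algorithms are tunings of classical ones. The main new ingredient is the hard distribution of Section 4, together with its exact posterior and the potential used to analyse it.

## 3 Problem Setup

### 3.1 Notations

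The arms are $[K]=\{1,\dots,K\}$, with $K\ge2$. Rewards are independent. Those of arm $k$ are identically distributed and $\beta$-sub-Gaussian with mean $\mu_k$. The means are distinct and $k^*$ is the best arm.

**Definition 1.** The *ordered class* $\mathcal U$ consists of the instances with $\mu_1<\dots<\mu_{k^*}>\dots>\mu_K$ and $|\mu_{k+1}-\mu_k|\ge\Delta$ for all $k<K$. The *shuffled class* consists of all instances obtained from these by permuting the arms.

We write $\varphi=(1+\sqrt5)/2$, $Q$ for the standard Gaussian upper tail, and $h(p)=-p\ln p-(1-p)\ln(1-p)$. The Fibonacci numbers start with $F_1=F_2=1$.

### 3.2 Learning setup

A policy makes at most $T$ adaptive and possibly randomized pulls, and then outputs an arm $\hat k$. Define
$$e_{\rm ord}(T)=\inf_{\text{policies}}\ \sup_{\mathcal U}\ P(\hat k\ne k^*),$$
and define $e_{\rm shuf}(T)$ in the same way over the shuffled class. Clearly $e_{\rm ord}\le e_{\rm shuf}$. Our lower bounds allow the policy to know $\Delta$ and $\beta$. The algorithms of Section 5 use neither.

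### 3.3 Problem Dependent Complexity

In both classes, at most two arms lie at distance $i$ from the peak in the unshuffled order, and their gaps are at least $i\Delta$. Hence
$$H_1=\sum_{k\ne k^*}(\mu_{k^*}-\mu_k)^{-2}\le\frac{\pi^2}{3\Delta^2}.$$
The comparison in Ghosh et al. (2024) uses the complexity $K/\Delta^2$ instead, which is the source of its factor $K$.

The other quantity we need is the length of noiseless Fibonacci search,
$$n_K=\min\{n:F_{n+2}>K\}\le\log_\varphi K+1 .$$

## 4 Lower Bounds With and Without the Order

The last step of any policy is to separate the two best arms, and it cannot begin until one of them has been pulled. We bound how soon this can happen.

For ordered arms we use the following random instance. Put independent uniform weights on the edges of a path and choose a peak $\theta$ at random. Delete the edges from lightest to heaviest, and rank the vertices by how long they stay connected to $\theta$. Suppose that a policy has learned the ranking of the arms it has pulled. Let $m$ be the best of them, and let $l<m<r$ be its nearest pulled neighbours. We show that the posterior of $\theta$ is *exactly the triangular distribution* on $(l,r)$ with apex $m$, whatever the history. The search thus becomes a control problem in the two lengths $m-l$ and $r-m$.

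**Theorem 1.** *For all $T,K,\Delta,\beta$,*
$$e_{\rm ord}(T)\ge K^{-3}\,Q\!\left(\frac{\Delta}{2\beta}\sqrt{(T-\log_\varphi K+5)_+}\right),\tag{1}$$
$$e_{\rm shuf}(T)\ge K^{-2}\,Q\!\left(\frac{\Delta}{2\beta}\sqrt{(T-K+2)_+}\right).\tag{2}$$
*If $T\le K-2$, then also $e_{\rm shuf}(T)\ge\frac12\left(1-\frac{T+1}{K}\right)^2$.*

*Proof.* See Appendix A.2. □

Inequality (1) is informative when the error is polynomially small in $K$. The next result covers every error level.

**Theorem 2.** *For all $T,K,\Delta,\beta$ and all $s\in[0,1]$,*
$$1-e_{\rm ord}(T)\le\left(\frac{3\cdot1.722^{\,T}}{K}\right)^{s}e^{2s^2T}.\tag{3}$$
*In particular, if $T\le1.27\log_2K$, then every policy has worst-case success probability $O(K^{-c})$, for an absolute constant $c>0$.*

*Proof.* See Appendix A.3. □

All these bounds use Gaussian rewards of variance $\beta^2$. In (1) and (3), the means are spaced so widely that their numerical values reveal almost nothing beyond their ranking. Some freedom in the gaps is necessary. If all gaps equalled a known $\Delta$, noiseless pulls of the two end arms would locate the peak.

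## 5 Two Algorithms

Both algorithms reserve one pull for each arm they may visit. They spend most of the spare budget $B$ near the peak.

For the first algorithm, define a decreasing sequence of weights by
$$16(w_2,w_3,w_4,w_5)=\left(4,3,1,\tfrac34\right),\qquad 16w_k=\frac4{j^2}+\frac1{50j^{3/2}}\quad\text{for }k\ge6,\ j=\lfloor k/2\rfloor .$$

**ALGO 1: Order-Blind Rejects.** Input: $K$ and $T\ge K$.

1. Set $B=T-K$. All arms are active.
2. For $k=K,K-1,\dots,2$, bring every active arm to $N_k=1+\lfloor Bw_k\rfloor$ pulls, and discard one with the lowest empirical mean.
3. Output the remaining arm.

**ALGO 2: Fibonacci Rejects.** Input: $K$ and $T\ge n_K$.

1. Set $B=T-n_K$ and $l=0$.
2. For $j=n_K-1,\dots,1$:
   - Set $u=l+F_{j+1}$ and $v=l+F_{j+2}$.
   - Bring each of $u,v$ that lies in $[K]$ to $M_j=1+\lfloor B/(4F_j^{3/2})\rfloor$ pulls.
   - If $v\le K$ and $v$ has the larger empirical mean, then $v$ wins and we set $l\leftarrow u$. Otherwise $u$ wins.
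3. Output $l+1$.

At the start of phase $j$, the candidates of ALGO 2 form the open interval $(l,l+F_{j+3})$. The winner of a phase is one of the two test points of the next phase. The loser becomes an endpoint and is never tested again.

## 6 Performance Guarantees

**Theorem 3.** *Both algorithms use at most $T$ pulls.*

*(a) There is an absolute constant $C$ such that, on the shuffled class, ALGO 1 satisfies*
$$P(\hat k\ne k^*)\le C\exp\left\{-\frac{(T-K)\Delta^2}{16\beta^2}\right\}.$$

*(b) On the ordered class, ALGO 2 satisfies*
$$P(\hat k\ne k^*)\le 21\exp\left\{-\frac{(T-n_K)\Delta^2}{16\beta^2}\right\}.$$

*Proof.* See Appendix A.4. The constant $C$ obtained there is large, and we have not optimized it. □

Let $T_{\rm ord}(\delta)$ and $T_{\rm shuf}(\delta)$ be the least budgets with minimax error at most $\delta$. Theorems 1 and 3 give the following directly.

**Corollary 1.** *For fixed $K$, every limit point of $-\frac1T\ln e_{\rm ord}(T)$ or of $-\frac1T\ln e_{\rm shuf}(T)$ lies between $\Delta^2/(16\beta^2)$ and $\Delta^2/(8\beta^2)$. Moreover, if $0<\delta<K^{-3}/2$ and $q=Q^{-1}(K^3\delta)$, then*
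$$\log_\varphi K-5+\frac{4q^2\beta^2}{\Delta^2}\le T_{\rm ord}(\delta)\le\log_\varphi K+2+\frac{16\beta^2}{\Delta^2}\ln\frac{21}\delta,$$
$$K-2+\frac{4q^2\beta^2}{\Delta^2}\le T_{\rm shuf}(\delta)\le K+1+\frac{16\beta^2}{\Delta^2}\ln\frac C\delta .$$

Here $4q^2\sim8\ln\frac1{K^3\delta}$ as $K^3\delta\to0$.

**Comparison with FB-BAUB:** ALGO 1 has a larger asymptotic exponent than the one stated for FB-BAUB, and it never uses the order. ALGO 2 removes the prefactor $\log K$ and replaces the condition $T>K$ by $T\ge n_K$. By (1), no bound that vanishes as $\Delta/\beta\to\infty$ can hold when $T\le\log_\varphi K-5$. That condition therefore cannot be relaxed by more than six further pulls.

## 7 The Largest Gain over All Sets of Means

Corollary 1 concerns the worst case over a class. The order could be worth more for particular means, and we now determine how much more.

Fix a *profile* $\nu_1>\dots>\nu_K$, known to the learner, and let the rewards be Gaussian with unit variance. Let $E_{\rm ord}(\nu)$ be the $\liminf$, as $T\to\infty$, of $-\frac1T\ln$ of the minimax error over the unimodal arrangements of $\nu$. Define $E_{\rm shuf}(\nu)$ in the same way over all $K!$ arrangements.

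**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $K\ge2$,*
$$c_1\frac K{\ln^2K}\le\sup_\nu\frac{E_{\rm ord}(\nu)}{E_{\rm shuf}(\nu)}\le c_2\frac K{\ln^2K}.$$
*The profile $\nu_k=-\ln k$ satisfies the lower bound.*

*Proof.* See Appendix A.5. □

The factor $\ln^2K$ arises because an ordered exponent $E$ forces the $k$-th best arm to trail the best by at least $\sqrt{E/8}\,\ln k$. A learner without the order also profits from that spread.

## 8 Conclusion

On the minimum-gap class of Ghosh et al. (2024), the $K$-free error exponent comes from the spread of the means. The order of the arms changes it by at most a factor of two, but it reduces the start-up cost from linear to logarithmic in $K$. Over all known Gaussian profiles, the gain in exponent can reach order $K/\log^2K$ and no more.

We have not determined the exact minimax exponents within the range given by Corollary 1. For a fixed error probability, our bounds place the start-up cost between $1.27\log_2K$ and $1.45\log_2K$ for large $K$, and we do not claim that either end is exact.

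## A Appendix

### A.1 The hard distribution

In the lower bounds we may assume that the policy makes exactly $T$ pulls. A *unimodal order* is a total order on $[K]$ that increases up to its top element and then decreases. An *ordinal algorithm* queries arms and sees only the true relative order of the arms queried so far.

The first lemma is a version, for randomized policies, of the Ramsey argument of Moran et al. (1985).

**Lemma 1.** *Fix a policy and $\varepsilon>0$. There are a randomized ordinal algorithm with $T$ queries and $K$ distinct multiples of $\Delta$ with the following property. For any unimodal order, consider the Gaussian instance with these values arranged in that order. The law of the policy's pulled arms and output is within total variation $\varepsilon$ of that of the algorithm.*

*Proof.* Call a pull or the final output an action. Given the previous actions, the conditional law of the next action depends only on those actions and on the means of the arms already pulled. We define it arbitrarily when the previous actions have probability zero.

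These data consist of a set $W$ of distinct means and a *pattern*, namely the sequence of arms together with the rank of each arm's mean within $W$. There are finitely many patterns. Colour each $W\subset\Delta\mathbb N$ with $|W|\le T$ by the list of next-action probabilities for all patterns, rounded down to multiples of $\varepsilon/(K(T+1))$.

Ramsey's theorem states that any finite colouring of the $j$-subsets of an infinite set is constant on the $j$-subsets of some infinite subset. Applying it for $j=1,\dots,T$ gives an infinite set on which the colour depends only on $|W|$. Choose the $K$ values from this set. The ordinal algorithm uses the policy's conditional laws, with $W$ replaced by the $|W|$ smallest elements of the set. Each of the $T+1$ actions adds at most $\varepsilon/(T+1)$ to the total variation distance. □

The instances in Lemma 1 belong to $\mathcal U$. A randomized ordinal algorithm is a mixture of deterministic ones, so it suffices to analyse deterministic algorithms under a prior on orders.

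**Construction.** Give the edges of the path $0,1,\dots,K+1$ independent uniform weights. For $\theta\in[K]$, define an order $\succ_\theta$ as follows. Delete the edges from lightest to heaviest. Whenever a deletion cuts vertices off from $\theta$, give them the lowest unused ranks, increasing towards $\theta$. Give $\theta$ the top rank. The successive cuts form the random Cartesian tree of Vuillemin (1980).

This order is unimodal and has the following property.

> $(*)$ Of two vertices $u<v$, the better one is on the same side as $\theta$ of the lightest edge between them.

If $\theta\notin(u,v)$, this follows from unimodality. If $u<\theta<v$, both vertices are still connected to $\theta$ when that edge is deleted, and the one on the far side is cut off first.

For the prior, draw $\theta$ uniformly from $[K]$, independently of the weights. Then condition on vertex $1$ being the best of $\{0,1,K+1\}$.

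Fix a deterministic ordinal algorithm. Let $S$ consist of $0$, $1$, $K+1$ and the arms queried so far. The *history* is $S$ together with its order $\pi$. Let $m$ be the best element of $S$, and let $l<m<r$ be its neighbours in $S$. The *state* is $(a,b)=(m-l,r-m)$. The initial state is $(1,K)$. Define the tent function
$$\tau(k)=\frac{k-l}{a}\ \text{ on }[l,m],\qquad\tau(k)=\frac{r-k}{b}\ \text{ on }[m,r],\qquad\tau(k)=0\ \text{ elsewhere}.$$

**Lemma 2.** *Given the history, $P(\theta=k)=2\tau(k)/(a+b)$. If the next query is $m+x$ with $0<x<b$, and $y=b-x$, then the next state is*
$$(a,x)\ \text{ with probability }\frac{a+x}{a+b},\qquad(x,y)\ \text{ with probability }\frac y{a+b}.\tag{4}$$
*The mirror statement holds for a query in $(l,m)$. Any other query leaves the state unchanged.*

*Proof.* We compute under the unconditioned law, since every history implies the conditioning event. Because the algorithm is deterministic, a feasible history $(S,\pi)$ occurs exactly when the order restricted to $S$ is $\pi$. Put $\kappa(\pi)=P(\pi\mid\theta=m)$. We claim that
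$$P(\pi\mid\theta=k)=\kappa(\pi)\,\tau(k).\tag{5}$$

For $k\notin(l,r)$, both sides vanish by unimodality. By symmetry it remains to treat $m\le k<r$. Let $G$ be the event that the lightest edge of $[m,r]$ lies to the right of $k$, so that $P(G)=\tau(k)$. By $(*)$, $G$ is the event $m\succ_kr$, which is necessary for $\pi$.

On $G$, the orders $\succ_k$ and $\succ_m$ agree on $S$. Indeed, for $u<v$ in $S$, the lightest edge of $[u,v]$ either lies outside $[m,r]$ or is the lightest edge of $[m,r]$. In neither case does it separate $k$ from $m$.

By $(*)$ and because $m\in S$, the restriction of $\succ_m$ to $S$ depends only on the minimum weights in the gaps between consecutive elements of $S$. The position of the lightest edge of $[m,r]$ is independent of these minima. This proves (5).

Since $\sum_k\tau(k)=(a+b)/2$, we obtain the stated posterior and
$$P(\pi)=\kappa(\pi)\,\frac{a+b}{2K}.$$
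Apply this formula to each extension $\pi'$ of $\pi$ to $S\cup\{m+x\}$ in which $m$ remains best. All such extensions have state $(a,x)$. Their values $\kappa(\pi')$ sum to $\kappa(\pi)$, because $m$ always remains best when $\theta=m$. So $m$ remains best with conditional probability $(a+x)/(a+b)$. Otherwise $m+x$ is best and the state is $(x,y)$. A query outside $(l,r)$ cannot beat $m$, by unimodality. □

### A.2 Proof of Theorem 1

**Step 1: Two instances.** Let $\mu$ be a Gaussian instance whose two best means differ by exactly $\Delta$, and let $\mu'$ swap them. For $n\le T$, let $A_n$ be the event that the first $n$ pulls avoid both arms. On $A_n$, these pulls and their rewards have the same law under $\mu$ and $\mu'$.

After centring and a change of sign, each later pull of either arm is a sample from $N(\Delta/2,\beta^2)$ under $\mu$ and from $N(-\Delta/2,\beta^2)$ under $\mu'$. Other pulls have the same law under both. The rest of the policy can therefore be simulated from $T-n$ such samples. By the Neyman–Pearson lemma, its error on one of the two instances is at least
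$$P_\mu(A_n)\;Q\!\left(\frac{\Delta\sqrt{T-n}}{2\beta}\right).\tag{6}$$

**Step 2: Shuffled arms.** Permute $(0,-\Delta,\dots,-(K-1)\Delta)$ uniformly at random, and let $n=\min\{T,K-2\}$. Given $A_t$, the next pull hits one of the two best arms with probability at most $2/(K-t)$. Some permutation therefore satisfies
$$P_\mu(A_n)\ge\frac{(K-n)(K-n-1)}{K(K-1)}\ge\left(\frac{K-n-1}K\right)^2\ge K^{-2}.$$
With (6), this proves both claims about $e_{\rm shuf}$.

**Step 3: The prior imitates Kiefer's adversary.** Put $V(a,b)=\max\{a,b,\varphi\min(a,b)\}$, so that
$$(a+b)/\varphi\le V(a,b)\le a+b.$$
Write $V$ for the current value. We claim that after any query, the new value is at least $V/\varphi$ with conditional probability at least $\varphi^{-3}$. By symmetry it suffices to consider (4).

- If $V(a,x)\ge V/\varphi$, the first outcome works. Its probability is at least $(V/\varphi)/(\varphi V)=\varphi^{-2}$.
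- Otherwise $a<V/\varphi$ and $x<V/\varphi$. This forces $V=b$ and $y>V/\varphi^2$. The second outcome has probability at least $\varphi^{-3}$, and $V(x,y)\ge b/\varphi=V/\varphi$.

**Step 4: Ordered arms.** Let $n=\min\{T,(\lfloor\log_\varphi K\rfloor-4)_+\}$, so that $T-n\le(T-\log_\varphi K+5)_+$. If $n=0$, apply (6) to $\mu=(0,-\Delta,-2\Delta,\dots)$.

Otherwise, with probability at least $\varphi^{-3n}$, we have $V\ge K\varphi^{-n}\ge\varphi^4$ after $n$ queries. The longer side, say $b$, is then at least $\varphi^3$, and hence at least $5$. By Lemma 2, $m+2\le\theta\le r-2$ with conditional probability $(b-3)/(a+b)\ge1/5$. The two best arms are adjacent, so in this case neither has been queried.

Thus $A_n$ has prior probability at least $\varphi^{-3n}/5\ge2K^{-3}$. Lemma 1 with $\varepsilon=K^{-3}$ gives $\mu\in\mathcal U$ with $P_\mu(A_n)\ge K^{-3}$. Lower its top mean to exactly $\Delta$ above the second. This does not change $P_\mu(A_n)$, and both the new instance and its swap belong to $\mathcal U$. Now (6) gives (1). □

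### A.3 Proof of Theorem 2

We use the symmetric potential
$$\Phi(a,b)=\ln(a+b)-\tfrac13\,h\!\left(\frac a{a+b}\right).$$
Let $X$ be its decrease in one query. Expectations in Steps 1–3 are conditional on the history. A query that leaves the state unchanged has $X=0$, so by symmetry we consider (4).

**Step 1: The drift.** Rescale so that $a+b=1$, and put $t=y/b\in(0,1)$. Then
$$\mathbb EX=-(1-y)\ln(1-y)-y\ln b+\tfrac13\left[(1-y)\,h\!\left(\tfrac a{1-y}\right)+y\,h(t)-h(a)\right].$$
The first two terms equal $h(y)+y\ln t$. Computing the entropy of the probability vector $(a,x,y)$ in two ways gives
$$h(y)+(1-y)\,h\!\left(\tfrac a{1-y}\right)=h(a)+b\,h(t).$$
So the bracket equals $(b+y)h(t)-h(y)$, and
$$\mathbb EX=\tfrac23h(y)+\tfrac y3\chi(t),\qquad\text{where }\chi(t)=3\ln t+\left(1+\tfrac1t\right)h(t).\tag{7}$$

**Step 2: Bounding $\chi$.** We can write
$$\chi(t)=(2-t)\ln t-(1-t)\ln(1-t)+\Big(1-\sum_{k\ge1}\frac{t^k}{k(k+1)}\Big).$$
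Each of the three terms is concave on $(0,1)$. The derivative is
$$\chi'(t)=\frac3t+\ln\frac{1-t}t+\frac{\ln(1-t)}{t^2}.$$
We have $\chi'(0.78)>0.09$ and $-0.152<\chi'(0.8)<0$, so the maximum lies in $[0.78,0.8]$. Also $\chi(0.8)=1.2\ln0.8+0.45\ln5<0.4565$. The tangent at $0.8$ gives
$$\chi\le0.4565+0.02\cdot0.152<0.46 .$$
Since $\max_y\{h(y)+cy\}=\ln(1+e^c)$, equation (7) yields
$$\mathbb EX\le\tfrac23\ln(1+e^{0.23})<0.5432<\ln1.722 .$$

**Step 3: Exponential moments.** By (4), the ratio of the old length $a+b$ to the new length has mean $1+t\le2$. The entropy term of $\Phi$ changes by at most $\frac13\ln2$. Hence $\mathbb Ee^{|X|}\le2^{4/3}<3$.

For $s\in[0,1]$, the power series gives $e^{sX}\le1+sX+s^2(e^{|X|}-1)$. Therefore
$$\mathbb Ee^{sX}\le1.722^{\,s}\,e^{2s^2}.\tag{8}$$

**Step 4: Conclusion.** Let $\Phi_T$ be the final potential. By Lemma 2, any output is correct with conditional probability at most
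$$\frac2{a+b}\le\left(\frac2{a+b}\right)^s\le\left(2e^{-\Phi_T}\right)^s .$$
The initial potential satisfies $2e^{-\Phi_0}\le2^{4/3}/K<3/K$. Iterating (8) bounds the prior success probability by the right side of (3). Lemma 1 with $\varepsilon\to0$ transfers this bound to policies.

If $T\le1.27\log_2K$, then $1.722^T\le K^{0.996}$ and $e^{2s^2T}\le K^{4s^2}$. Taking $s=1/2000$ proves the last claim. □

### A.4 Proof of Theorem 3

Draw each arm's sequence of rewards in advance, and put $z=B\Delta^2/(16\beta^2)$. For two fixed arms with gap $g$, the averages of their first $N$ rewards are tied or misordered with probability at most $\exp\{-Ng^2/(4\beta^2)\}$.

**Part (a).** The number of pulls is $N_2+\sum_{k=2}^KN_k$. This is at most $K+B$, because
$$16\Big(w_2+\sum_{k\ge2}w_k\Big)\le12.75+8\left(\frac{\pi^2}6-\frac54\right)+\frac{\sqrt2}{25}<16 .$$

By taking $C\ge e$ we may assume $z\ge1$. Note that $N_k\Delta^2/\beta^2\ge16w_kz$. Suppose the best arm is discarded when $k$ arms are active, and let $j=\lfloor k/2\rfloor$. At most $2j-2$ other arms lie at distance less than $j$ from the peak in the unshuffled order.

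*Case $k\notin\{3,5\}$.* Some arm at distance $i\ge j$ has an average at least that of the best arm. Put $z_k=4w_kj^2z$. This equals $z$ for $k=2,4$, and it equals $z(1+\sqrt j/200)$ for $k\ge6$. The probability of the event is at most
$$2\sum_{i\ge j}e^{-z_ki^2/j^2}\le2e^{-z_k}\sum_{i\ge j}e^{-(i-j)/j}\le2(j+1)e^{-z_k}.$$

*Case $k\in\{3,5\}$.* Here $16w_k=3/j^2$. Two arms at distances $i,i'\ge j$ have averages at least that of the best arm. The mean of their two averages, minus the best arm's average, has expectation at most $-(i+i')\Delta/2$ and variance proxy $3\beta^2/(2N_k)$. It is nonnegative with probability at most
$$\exp\left\{-z\left(\frac{i+i'}{2j}\right)^2\right\}\le e^{-z}\,e^{-(i-j)/j}\,e^{-(i'-j)/j}.$$
Summing over pairs of arms gives at most $4(j+1)^2e^{-z}$.

Adding over $k$, the error is at most $\big(62+\sum_{j\ge3}4(j+1)e^{-\sqrt j/200}\big)e^{-z}$, and the series converges.

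**Part (b).** The loser of phase $j$ receives at most $M_j$ pulls in total, and the final winner at most $M_1$. Since $F_{j+1}\ge\frac32F_j$ for $j\ge2$, we have $\sum_{j\ge1}F_j^{-3/2}<3$. The number of pulls is therefore at most $n_K+\frac B4(1+3)=T$.

Suppose $k^*$ first leaves the candidate interval in phase $j$. Then one of the following holds.

- $k^*\le u<k^*+F_{j+1}$ and $v$ wins.
- $k^*-F_{j+1}<v\le k^*$ and $u$ wins.

As $v-u=F_j$, this leaves at most $2F_{j+1}\le4F_j$ fixed pairs of arms. Each pair lies on one side of the peak and has gap at least $F_j\Delta$. It is tied or misordered with probability at most $e^{-z\sqrt{F_j}}$. For $z\ge3$, the error is thus at most
$$e^{-z}\sum_{j\ge1}4F_j\,e^{-3(\sqrt{F_j}-1)}<13e^{-z}.$$
For $z<3$, the claimed bound exceeds $1$. □

### A.5 Proof of Theorem 4

We use the standard change of measure (Kaufmann et al., 2016, Lemma 1). Let $\lambda$ be any mean vector, and let $t_x$ be the expected number of pulls of arm $x$ under $\lambda$. For every mean vector $\mu$ and every event $A$,
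$$\mathrm{kl}\big(P_\lambda(A),P_\mu(A)\big)\le\tfrac12\sum_xt_x(\mu_x-\lambda_x)^2,$$
where kl is the Bernoulli divergence.

Call $\theta$ *admissible* if $P_\lambda(\hat k=\theta)\le1/2$. All arms but at most one are admissible. Since $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$, every admissible $\theta$ satisfies
$$P_\mu(\hat k\ne\theta)\ge\tfrac14\exp\Big\{-\sum_xt_x(\mu_x-\lambda_x)^2\Big\}.\tag{9}$$

Steps 1–3 prove the upper bound for an arbitrary profile. Write $g_k=\nu_1-\nu_k$ and $E=E_{\rm ord}(\nu)$.

**Step 1: The shuffled exponent.** Let $H_1=\sum_{k\ge2}g_k^{-2}$, and run ALGO 1 with $w_k=1/(2H_1g_k^2)$, which respects the budget. If the best arm is discarded when $k$ arms are active, then some arm with gap at least $g_k$ ties or beats it. The error is at most $K^2e^{-(T-K)/(8H_1)}$. Hence $E\ge E_{\rm shuf}(\nu)\ge1/(8H_1)$.

**Step 2: Flattening the top.** Fix $k\ge2$ and put $D_k=\sum_{i\le k}(\nu_i-\nu_k)^2$. Let $\lambda_x=\nu_{\max(x,k)}$. For each $\theta\in[k]$, choose a unimodal arrangement $\mu^\theta$ with peak $\theta$ and with $\mu^\theta_x=\nu_x$ for $x>k$.

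For $x\le k$ we have $\nu_k\le\mu_x^\theta\le\nu_{|x-\theta|+1}$. Hence $\sum_\theta(\mu^\theta_x-\lambda_x)^2\le2D_k$ for every $x$. Averaging over the at least $k-1$ admissible peaks and applying (9) gives
$$E\le\frac{2D_k}{k-1}\le\frac{4D_k}k.\tag{10}$$

**Step 3: The gaps grow logarithmically.** Put $\alpha=\sqrt{E/8}$, and let $k$ minimize $g_k-\alpha\ln k$. If the minimum is negative, then $k\ge2$ and $0\le\nu_i-\nu_k\le\alpha\ln(k/i)$ for all $i\le k$. This gives
$$D_k<\alpha^2k\int_0^1\ln^2x\,dx=kE/4,$$
which contradicts (10). So $g_k\ge\alpha\ln k$ for all $k$, and Step 1 yields
$$\frac{E_{\rm ord}(\nu)}{E_{\rm shuf}(\nu)}\le8H_1E\le64\sum_{k=2}^K\frac1{\ln^2k}=O\!\left(\frac K{\ln^2K}\right).$$

For the rest of the proof, $\nu_k=-\ln k$.

**Step 4: This profile is hard when shuffled.** We use a rank shift in the manner of Audibert et al. (2010). Let
$$\lambda=(\nu_2,\dots,\nu_K,\nu_K),\qquad\mu^\theta=(\nu_2,\dots,\nu_\theta,\nu_1,\nu_{\theta+1},\dots,\nu_K).$$
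At least $K/3$ arms $\theta\ge K/2$ are admissible, so one of them has $t_\theta\le3T/K$. The vectors $\lambda$ and $\mu^\theta$ differ by at most $\ln K$ at $\theta$ and by at most $2/K$ elsewhere. By (9),
$$E_{\rm shuf}(\nu)\le\frac{3\ln^2K}K+\frac4{K^2}.$$

**Step 5: An informative arm always exists.** Take any distribution on the unimodal arrangements under which no arm is best with probability above $1/2$. We claim that the mean of some arm has variance at least $\sigma^2:=1/50$ under this distribution.

The $k$ best arms form an interval $I_k$. Let $k$ be the largest index with $\max_xP(x\in I_k)\le1/2$, so that $1\le k<K$. Choose $x$ with $P(x\in I_{k+1})>1/2$, and put $k'=\lceil k/2\rceil$.

When $x\in I_{k+1}$, the interval $I_{k'}$ contains one of the at most five multiples of $k'$ in $[x-k,x+k]$. Some arm $x'$ therefore has $P(x'\in I_{k'})>1/10$, while $P(x'\notin I_k)\ge1/2$. Its means on these two events differ by at least $\ln\frac{k+1}{k'}\ge\ln2$. The variance is at least $(\ln2)^2/20>\sigma^2$.

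**Step 6: This profile is easy when ordered.** We apply exponential weights (Cesa-Bianchi & Lugosi, 2006) over a fixed number of large batches, a device also used by Komiyama et al. (2022). Put
$$\eta=\frac1{2\ln^2K},\qquad R=\left\lceil\frac{2K\ln4}{\eta\sigma^2}\right\rceil,\qquad n=\lfloor T/R\rfloor .$$
Give every unimodal arrangement $\lambda$ a loss $L(\lambda)$, initially zero. Each of $R$ rounds proceeds as follows.

1. Give weight $e^{-\eta(L(\lambda)+L(\lambda'))}$ to every ordered pair $(\lambda,\lambda')$ with different best arms. After normalization the two marginals coincide, and under them no arm is best with probability above $1/2$.
2. Pull $n$ times the arm $x$ given by Step 5 for this marginal. Let $Y$ be the average reward, clipped to $[-\ln K,0]$.
3. Add $(Y-\lambda_x)^2$ to each $L(\lambda)$.

At the end, output the best arm of an arrangement of least loss.

In each round, the increment of a pair's loss is at most $1/\eta$, and its weighted mean is at least $2\sigma^2$, whatever $Y$ is. Since $e^{-u}\le1-u/2$ on $[0,1]$, the total weight is multiplied by at most $1-\eta\sigma^2$. It starts below $4^K$. After $R$ rounds, every pair with different best arms therefore satisfies
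$$L(\lambda)+L(\lambda')\ge R\sigma^2-\frac{K\ln4}\eta\ge\frac{R\sigma^2}2 .$$

An error thus forces $L(\mu)\ge R\sigma^2/4$ for the true arrangement $\mu$. Clipping only reduces $L(\mu)$, so $nL(\mu)$ is bounded by a chi-square variable $Z$ with $R$ degrees of freedom. Since $\mathbb Ee^{Z/4}=2^{R/2}$, the error is at most $2^{R/2}e^{-nR\sigma^2/16}$.

As $R$ does not depend on $T$, we get $E_{\rm ord}(\nu)\ge1/800$. Together with Step 4, this proves the lower bound. □
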